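\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\XX}{\mathcal X}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\eps}{\varepsilon}

\title{\bf Estimating the Price of Reluctance\\ in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reluctance principle favors main effects over interactions when the two
predict equally well. Whether they do depends on the smallest deviance
attainable by the model with all interactions. With $q$ coefficients and no
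sparsity, fitting that model takes order $q$ responses. We prove that its
optimal deviance can be estimated from $q^{1/2+\delta}$ responses and
$q^{1+\delta}$ unlabeled covariate vectors, for every $\delta>0$, and that
neither exponent can be lowered. The result holds in any canonical generalized
linear model with a bounded variance function, and the model may be
misspecified. The covariates may be dependent and their law unknown, provided
that linear predictors have equivalent moments. This covers interactions of any
fixed order under any log-concave law. The proof rests on a normality theorem:
under an arbitrary prior, $q^{1/2+\delta}$ responses make the posterior of the
linear predictor at a new point approximately Gaussian, long before it
concentrates. The general estimator is not computationally efficient. For a
known design with exponential tails, we give a polynomial-time estimator that
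uses $O(\sqrt q)$ responses.
\end{abstract}

\noindent{\small\textbf{Keywords:} interaction models, generalized linear
models, estimating learnability, posterior normality}

\section{Introduction}

A regression on $p$ covariates has about $p^2/2$ pairwise interactions, and
seldom enough responses to fit them all. Selection methods therefore impose a
hierarchy \citep{bien}, or follow the reluctance principle of \citet{ybt} and
admit only interactions that add to a main effects fit. \citet{luyu} carry this
principle to generalized linear models (GLMs) and show that their procedure,
\texttt{sprinter}, retains every sufficiently strong pure interaction. Such a
guarantee does not say how much has been left behind, since many weak
interactions can matter more than a few strong ones. To know the price of
reluctance, one needs the deviance of the best model with \emph{all}
interactions, which is the model that one cannot afford to fit.

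Several lines of work evaluate a model with $q$ coefficients without estimating
them consistently:
\begin{itemize}
\item Explained variance in linear models, where order $\sqrt q$ responses
suffice if the design covariance is known: \citet{dicker,vg,kv};
\item Signal strength in correctly specified GLMs with Gaussian features:
\citet{kv,sur,clm};
\item Testing linear separability from about $\sqrt q$ responses under Gaussian
or rotation-invariant laws: \citet{bbby,harms}; see \citet{cfhs} for a recent
account.
\end{itemize}
The square root results among them rely on one of two properties:
\begin{enumerate}
\item The loss is quadratic. The optimal loss is then a quadratic function of
the scores and has an unbiased estimator. \citet{kv} leave more general losses
as an open problem.
\item The features are spherically symmetric, up to a linear map. The law of a
linear predictor then depends on its length alone. Interaction features lack
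this property even when the covariates are independent Gaussians.
\end{enumerate}

We show that neither property is needed. The paper is organized around the
following results.
\begin{enumerate}
\item Section \ref{sec:proposal} states two structural theorems. After
$q^{1/2+\delta}$ responses, and under any prior, the linear predictor at a new
point has a nearly Gaussian posterior. Moreover, the gradient of the GLM loss
agrees, over that posterior, with an affine map determined by the data.
\item Section \ref{sec:alg} uses them to reduce the optimal deviance to a
bounded number of quadratic functionals.
\item Section \ref{sec:theory} contains the main result, Theorem
\ref{thm:main}, with matching lower bounds and a polynomial-time special case.
Section \ref{sec:logconcave} applies it to logistic regression under an unknown
log-concave law, with no assumption on how the response depends on the
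covariates. There the value of all pairwise interactions can be estimated from
$p^{1+\delta}$ responses, about as many as an unpenalized main effects fit needs.
\end{enumerate}

\section{Our proposal}\label{sec:proposal}

Let $Y$ be the response and let $Z\in\real^q$ collect the features of a model,
with $\E ZZ^T$ nonsingular. In the model of order $d$, $Z$ consists of the
intercept, the covariates $X\in\real^p$ and their products up to degree $d$, so
that $q\asymp p^d$. With the canonical link, the negative log-likelihood is
$\ell(\theta,y)=b(\theta)-y\theta$. We write $\|\cdot\|$ for the Euclidean or
operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_r$ for the
$L^r$ norm of a random variable.

\subsection{The price of reluctance in GLMs}

Define
\begin{equation}\label{eq:R}
R=\inf_{\gamma\in\real^q}\E\,\ell(Z^T\gamma,Y),\qquad
R(B)=\min_{\|Z^T\gamma\|_2\le B}\E\,\ell(Z^T\gamma,Y).
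\end{equation}
Up to a term that does not depend on the model, $2R$ is the optimal expected
deviance. Let $R_d$ be the value of $R$ in the model of order $d$. We call
$R_1-R_d$ the \emph{price of reluctance}. More generally, the test loss of any
fitted model minus $R_d$ is what that model gives up.

\citet{luyu} call an interaction pure when the partial derivative of the loss
in its coefficient, taken at the best main effects fit, is large. By convexity
these derivatives all vanish exactly when the price is zero. We aim to estimate
the price itself, under two conditions.

\begin{condition}\label{c:glm}
The function $b$ is convex, $b'$ is $\tau$-Lipschitz, and $\|Y\|_4\le M_Y$.
\end{condition}

\begin{condition}\label{c:mom}
There are constants $M_r$, with $M_2=1$, such that
$\|Z^Tv\|_r\le M_r\|Z^Tv\|_2$ for all $v\in\real^q$ and all integers $r\ge2$.
\end{condition}

The smoothness of $b$ is also assumed by \citet{luyu}, and holds in linear,
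logistic and binomial regression. Condition \ref{c:mom} places no limit on the
growth of $M_r$ or on the condition number of the design. For fixed $d$, it
holds with constants free of $p$ when $X$ is log-concave \citep{cw}, and when
$X$ has independent categorical coordinates with level probabilities bounded
below \citep[Chapter 10]{odonnell}. It is preserved by mixtures with weights
bounded below, and by changes of density bounded above and below.

Throughout, $q\to\infty$ while $b$, $M_Y$, the sequence $(M_r)$ and the other
named constants stay fixed. The letter $C$ denotes a quantity that depends only
on these.

\subsection{Posterior normality and linearization}\label{sec:structure}

Our final guarantee is frequentist, but we reach it by studying an arbitrary
prior. An \emph{experiment} consists of a probability space $(\XX,\nu)$ and a
random function $f:\XX\to[-1,1]$ whose law, the prior, has finite support. Given
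$f$, the observations $(x_i,y_i)$ are independent, with
\[
x_i\sim\nu,\qquad y_i\in\{-1,1\},\qquad \E[y_i\mid x_i,f]=f(x_i).
\]
A random vector $\gamma\in\real^q$ is \emph{$K$-linear} if, for a nonrandom
vector $u$ and a nonrandom map $\zeta:\XX\to\real^q$,
\begin{equation}\label{eq:linear}
\gamma=u+\int f\zeta\,d\nu,\qquad \|u\|\le K,\qquad
\int\zeta\zeta^Td\nu\preceq K^2I.
\end{equation}
Then $\|\gamma\|\le2K$. The basic example is the score vector $\E[YZ]$ of a
bounded response.

Let $L=\lceil\log q\rceil$. In a \emph{$\delta$-round} we draw $J$ uniformly
from $\{0,\dots,L-1\}$ and observe $J$ batches of
$\lceil q^{1/2+\delta}\rceil$ observations each. Let $\F$ be generated by $J$
and these batches. Finally, let $\M$ be the class of laws on $\real^q$ under
which $\|z^Tv\|_r\le2M_r\|v\|$ for all $v$ and all $r\ge2$. Let
$z\sim\mu\in\M$ be a new point, independent of the experiment.

\begin{thm}[Posterior normality]\label{thm:normal}
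Fix $\delta,K>0$. Let $\gamma$ be $K$-linear, and let $\kappa_k$ be the $k$th
cumulant of the conditional law of $z^T\gamma$ given $(\F,z)$ after a
$\delta$-round. For every $k\ge3$, $\E|\kappa_k|\to0$, uniformly over the
experiment, $\gamma$ and $\mu\in\M$.
\end{thm}
\begin{proof}See Appendix \ref{app:normal}.\end{proof}

Unlike a Bernstein--von Mises theorem, this applies when the posterior variance
is still of constant order. For Gaussian $z$, statements of this kind follow
from the normality of random projections \citep{df,rp}. With interaction
features, projections need not be normal. For instance, if $X$ is standard
Gaussian and $z^T\gamma=(v^TX)^2$ for a uniformly random unit vector $v$, the
prior law is nearly chi-squared. The theorem says that every source of
non-normality, in every design in $\M$, is learned from $q^{1/2+\delta}$
responses. For polynomials of Gaussian variables such sources are described
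explicitly by regularity lemmas \citep{ds,jones}. Our proof needs no
description of them.

The proof borrows two ideas: the random number of batches from the pinning
lemma \citep{montanari,rt}, and the deduction of normality from cumulants of
high order alone \citep{janson}. The new ingredient is a bound on those
cumulants, Lemma \ref{lem:cumulant}.

Now put $\Psi_\mu(\gamma)=\int b(z^T\gamma)\,d\mu(z)$, a convex function with a
$4\tau$-Lipschitz gradient. Let $a(z)$ and $s^2(z)$ be the mean and variance of
$z^T\gamma$ given $(\F,z)$. Let $c_0(z)+c_1(z)t$ be the least squares affine
approximation of $b'(t)$ under $t\sim N(a(z),s^2(z))$, with $c_1=0$ if $s=0$.
This is the linearization of \citet{bussgang}. Define
\begin{equation}\label{eq:uA}
\bar u=\int c_0(z)z\,d\mu(z),\qquad \bar A=\int c_1(z)zz^Td\mu(z).
\end{equation}
Both are $\F$-measurable.

\begin{thm}[Linearization]\label{thm:linear}
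In the setting of Theorem \ref{thm:normal}, $\|\bar u\|\le C$,
$\|\bar A\|\le4\tau$, and, with the same uniformity,
\[
\E\big\|\nabla\Psi_\mu(\gamma)-\bar u-\bar A\gamma\big\|^2\to0.
\]
\end{thm}
\begin{proof}See Appendix \ref{app:linear}.\end{proof}

The nonlinear remainder of $b'(z^T\gamma)$ is in general not small. The content
of Theorem \ref{thm:linear} is that it is nearly orthogonal to the entire span
of the features.

\subsection{A comparison with the linear model}\label{sec:lin}

Suppose that $\E ZZ^T=I$ and let $m=\E[YZ]$. If $b(\theta)=\theta^2/2$, then
$R=-\|m\|^2/2$. Let $\hat m,\hat m'$ be independent unbiased estimates of $m$
with covariance $S$. Then
\begin{equation}\label{eq:quad}
\E\,\hat m^T\hat m'=\|m\|^2,\qquad \Var(\hat m^T\hat m')=2m^TSm+\|S\|_F^2 .
\end{equation}
For sample means of $n$ observations with bounded responses, $S\preceq CI/n$.
Thus $n\gg\sqrt q$ suffices for every known design.

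In logistic regression $\|m\|$ does not determine $R$. Take $X\sim N(0,I_p)$
with $p=2k$, and put $Q=k^{-1/2}\sum_{j\le k}X_{2j-1}X_{2j}$. Compare the
responses $1\{X_1X_2>0\}$ and $1\{Q+e>0\}$, where $e\sim N(0,\pi/2-1)$ is
independent of $X$. Their projections on quadratic polynomials are
$1/2+X_1X_2/\pi$ and $1/2+(1/\pi+o(1))Q$. So neither has main effects, and their
sums of squared interaction scores agree in the limit. Yet $R_2=0$ for the
first, while $R_2$ stays bounded away from zero for the second.

\section{The estimation algorithm}\label{sec:alg}

Fix $\mu\in\M$ and a score vector $m$, and let
$\LL(\gamma)=\Psi_\mu(\gamma)-m^T\gamma$. Gradient descent defines
\begin{equation}\label{eq:gd}
\gamma_0=0,\quad g_j=\nabla\LL(\gamma_j),\quad
\gamma_{j+1}=\gamma_j-\eta g_j,\qquad
V(m)=b(0)-\eta\sum_{j<T}\|g_j\|^2 .
\end{equation}
For suitable constants $\eta$ and $T$, the number $V(m)$ approximates the
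optimal loss (Lemma \ref{lem:gd}). We cannot run this iteration, because $m$
cannot be estimated. Theorem \ref{thm:linear} lets us track each iterate as an
affine function of the unknown $m$ instead.

\begin{algorithm}[ht]
\caption{Estimating $V(m)$ under a given prior}\label{alg}
\textbf{Require:} an experiment with $K$-linear $m=\int f\zeta\,d\nu$, a law
$\mu\in\M$, and $\delta,\eta,T$.

\smallskip
\textbf{Step 1:} Let $\tilde\gamma_0$ be the zero map on $\real^q$. For
$j=0,\dots,T-1$, run a fresh $\delta$-round, with the current posterior as the
prior. Compute $\bar u_j,\bar A_j$ from \eqref{eq:uA} for
$\gamma=\tilde\gamma_j(m)$. Define the affine maps
\[
\tilde g_j(v)=\bar u_j+\bar A_j\tilde\gamma_j(v)-v,\qquad
\tilde\gamma_{j+1}(v)=\tilde\gamma_j(v)-\eta\tilde g_j(v).
\]
\textbf{Step 2:} Let $\hat m,\hat m'$ be the averages of $y_i\zeta(x_i)$ over
two further batches.

\smallskip
\textbf{Step 3:} Return
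$\hat V=b(0)-\eta\sum_{j<T}\tilde g_j(\hat m)^T\tilde g_j(\hat m')$.
\end{algorithm}

The error of Algorithm \ref{alg} tends to zero uniformly over priors. The
minimax theorem then gives a single rule that is accurate for every $f$. To use
it on regression data, we let $\nu$ be uniform on the pool of observed rows and
let $f$ list their clipped responses, most of which are unobserved. For $\mu$
we take a member of $\M$ that fits the pool. Appendix \ref{app:main} gives the
details.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Estimation consistency}

Let $(Z_i,Y_i)$, $i\le N$, be independent copies of $(Z,Y)$. We observe all of
the $Z_i$ but only $Y_1,\dots,Y_n$.

\begin{thm}[Square root law]\label{thm:main}
Fix $\delta,\eps,B>0$, and suppose that $n\ge q^{1/2+\delta}$ and
$N\ge q^{1+\delta}$. There is an estimator $\hat R$ such that
\begin{equation}\label{eq:goal}
R-\eps\le\hat R\le R(B)+\eps
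\end{equation}
with probability tending to one, uniformly over all laws of $(Z,Y)$ that
satisfy Conditions \ref{c:glm} and \ref{c:mom}.
\end{thm}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

If the best linear predictor has root mean square at most $B$, then $R(B)=R$
and $|\hat R-R|\le\eps$. This is a bound on signal strength, and it allows all
$q$ coefficients to be nonzero. If the design law is known, the unlabeled rows
can be simulated. Since $q\asymp p^d$, the number of responses needed to fit the
model of order $k$ nearly suffices to evaluate the model of order $2k$.

\subsection{Optimality}

\begin{thm}\label{thm:lower}
Consider logistic regression with a known design law.
\begin{enumerate}
\item[S1.] There is $\eps>0$, depending only on $M_4$, with the following
property. For every sequence of designs satisfying Condition \ref{c:mom}, if
$n=o(\sqrt q)$ and $q$ is large, no estimator achieves \eqref{eq:goal} for $B=1$
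with probability $2/3$ under all conditional laws of $Y$.
\item[S2.] Let the model consist of the main effects and interactions of two
independent uniform factors with $\sqrt q$ levels each. For every $\delta>0$
there is $\eps>0$ such that the same failure occurs for $B=\log3$ whenever
$n\le q^{1-\delta}$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

By S1, the exponent $1/2$ is optimal for each design covered by Theorem
\ref{thm:main}. By S2, Condition \ref{c:mom} cannot simply be dropped, although
Section \ref{sec:lin} shows that least squares with bounded responses does not
need it. The exponent $1$ for $N$ is optimal over the class as well.
\citet[Theorem 2]{kv} show that in a linear model with Gaussian features and
unknown covariance between $I/2$ and $I$, $c(\eps)q^{1-1/\log(1/\eps)}$ fully
labeled observations do not determine the residual variance to within $\eps$.

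\subsection{Computation}

When linear predictors have exponential tails, the posterior calculations and
the factor $q^\delta$ can both be avoided. This includes pairwise interactions
of correlated Gaussian covariates, of the categorical covariates above, and of
their mixtures.

\begin{thm}\label{thm:fast}
Suppose that Conditions \ref{c:glm} and \ref{c:mom} hold with $M_r\le Mr$, and
that the moments of $Z$ are known. For fixed $\eps,B>0$, there is an estimator
that uses $C\sqrt q$ labeled observations and $Cq^{C}$ arithmetic operations,
and achieves \eqref{eq:goal} with probability at least $1-\eps$.
\end{thm}
\begin{proof}See Appendix \ref{app:fast}.\end{proof}

\section{Application to log-concave covariates}\label{sec:logconcave}

For binary responses and log-concave covariates, no bound on the signal
strength is needed.

\begin{cor}\label{cor}
Fix $d\ge1$ and $\delta,\eps>0$. Let $X\in\real^p$ have an unknown log-concave
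density, and let $Y\in\{0,1\}$ depend on $X$ arbitrarily. From $p^{d/2+\delta}$
labeled and $p^{d+\delta}$ unlabeled observations, the optimal logistic loss
$R_d$ and the price $R_1-R_d$ can be estimated to within $\eps$, with
probability tending to one uniformly as $p\to\infty$.
\end{cor}
\begin{proof}See Appendix \ref{app:cor}.\end{proof}

If the sign of a polynomial of degree at most $d$ classifies perfectly, then
$R_d=0$. If all such classifiers err with probability at least $\eps$, then
$R_d\ge\eps\log2$. Corollary \ref{cor} therefore also tests separability under
any log-concave law. To our knowledge, this and the corollary itself are new
even for $d=1$.

\section{Conclusion}

Whether main effects predict as well as interactions can be decided from about
the square root of the number of responses needed to fit the interactions. This
holds without sparsity, hierarchy, correct specification or independent
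covariates.

Several questions remain. Theorem \ref{thm:main} uses compactness and the
minimax theorem, so it supplies neither a rate nor a practical algorithm, and
the exponent of the running time in Theorem \ref{thm:fast} grows as $\eps$
decreases. We do not know whether the factor $q^\delta$ can always be removed.
Poisson regression is excluded by Condition \ref{c:glm}.

\begin{thebibliography}{99}\small
\bibitem[Balcan et al.(2012)]{bbby} Balcan, M.-F., Blais, E., Blum, A. and
Yang, L. (2012). Active property testing. \emph{FOCS}.
\bibitem[Bien et al.(2013)]{bien} Bien, J., Taylor, J. and Tibshirani, R.
(2013). A lasso for hierarchical interactions. \emph{Ann. Statist.} 41.
\bibitem[Bussgang(1952)]{bussgang} Bussgang, J. (1952). Crosscorrelation
functions of amplitude-distorted Gaussian signals. MIT RLE Report 216.
\bibitem[Carbery and Wright(2001)]{cw} Carbery, A. and Wright, J. (2001).
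Distributional and $L^q$ norm inequalities for polynomials over convex bodies
in $\real^n$. \emph{Math. Res. Lett.} 8.
\bibitem[Chen et al.(2024)]{clm} Chen, X., Liu, L. and Mukherjee, R. (2024).
Method-of-moments inference for GLMs and doubly robust functionals under
proportional asymptotics. Preprint.
\bibitem[Chen et al.(2026)]{cfhs} Chen, X., Ferreira Pinto Jr., R., Harms, N.
and Servedio, R. (2026). Testable testing: distribution-robust property
testing. arXiv:2611.27033.
\bibitem[De and Servedio(2014)]{ds} De, A. and Servedio, R. (2014). Efficient
deterministic approximate counting for low-degree polynomial threshold
functions. \emph{STOC}.
\bibitem[Diaconis and Freedman(1984)]{df} Diaconis, P. and Freedman, D. (1984).
Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12.
\bibitem[Dicker(2014)]{dicker} Dicker, L. (2014). Variance estimation in
high-dimensional linear models. \emph{Biometrika} 101.
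\bibitem[Harms(2019)]{harms} Harms, N. (2019). Testing halfspaces over
rotation-invariant distributions. \emph{SODA}.
\bibitem[Janson(1988)]{janson} Janson, S. (1988). Normal convergence by higher
semiinvariants with applications to sums of dependent random variables and
random graphs. \emph{Ann. Probab.} 16.
\bibitem[Jones(2026)]{jones} Jones, C. (2026). Regularity lemma for Gaussian
polynomials. arXiv:2610.16180.
\bibitem[Kong and Valiant(2018)]{kv} Kong, W. and Valiant, G. (2018).
Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\bibitem[Ledoux and Talagrand(1991)]{lt} Ledoux, M. and Talagrand, M. (1991).
\emph{Probability in Banach Spaces}. Springer.
\bibitem[Lu and Yu(2024)]{luyu} Lu, H. and Yu, G. (2024). Reluctant interaction
modeling in generalized linear models. arXiv:2401.08159.
\bibitem[Lubinsky(2007)]{lubinsky} Lubinsky, D. (2007). A survey of weighted
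polynomial approximation with exponential weights. \emph{Surv. Approx. Theory} 3.
\bibitem[Marcinkiewicz(1939)]{marc} Marcinkiewicz, J. (1939). Sur une
propri\'et\'e de la loi de Gauss. \emph{Math. Z.} 44.
\bibitem[Montanari(2008)]{montanari} Montanari, A. (2008). Estimating random
variables from random sparse observations. \emph{Eur. Trans. Telecomm.} 19.
\bibitem[O'Donnell(2014)]{odonnell} O'Donnell, R. (2014). \emph{Analysis of
Boolean Functions}. Cambridge University Press.
\bibitem[Raghavendra and Tan(2012)]{rt} Raghavendra, P. and Tan, N. (2012).
Approximating CSPs with global cardinality constraints using SDP hierarchies.
\emph{SODA}.
\bibitem[Reeves and Pfister(2019)]{rp} Reeves, G. and Pfister, H. (2019). The
replica-symmetric prediction for random linear estimation with Gaussian
matrices is exact. \emph{IEEE Trans. Inform. Theory} 65.
\bibitem[Sion(1958)]{sion} Sion, M. (1958). On general minimax theorems.
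\emph{Pacific J. Math.} 8.
\bibitem[Sur and Cand\`es(2019)]{sur} Sur, P. and Cand\`es, E. (2019). A modern
maximum-likelihood theory for high-dimensional logistic regression.
\emph{PNAS} 116.
\bibitem[Tian et al.(2017)]{tkv} Tian, K., Kong, W. and Valiant, G. (2017).
Learning populations of parameters. \emph{NeurIPS}.
\bibitem[Tropp(2015)]{tropp} Tropp, J. (2015). The expected norm of a sum of
independent random matrices: an elementary approach. arXiv:1506.04711.
\bibitem[Verzelen and Gassiat(2018)]{vg} Verzelen, N. and Gassiat, E. (2018).
Adaptive estimation of high-dimensional signal-to-noise ratios.
\emph{Bernoulli} 24.
\bibitem[Yu et al.(2019)]{ybt} Yu, G., Bien, J. and Tibshirani, R. (2019).
Reluctant interaction modeling. arXiv:1907.08414.
\end{thebibliography}

\appendix
\section*{Appendices}

Appendix \ref{app:proofs} proves the theorems, using three lemmas from Appendix
\ref{app:lemmas}. We write $\clip_\Lambda$ for the projection of $\real$ onto
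$[-\Lambda,\Lambda]$.

\section{Main proofs}\label{app:proofs}

We first record three facts.

\paragraph{Bilinear forms.} If $z,z'\sim\mu\in\M$ are independent, then for any
matrix $S$,
\begin{equation}\label{eq:bilinear}
\|z^TSz'\|_r\le2M_r\big\|\,\|Sz'\|\,\big\|_r\le4M_r^2\|S\|_F .
\end{equation}
The second step is Minkowski's inequality in $L^{r/2}$, applied to the squared
coordinates of $Sz'$.

\paragraph{Stability.} Let $\F^+$ be generated by $\F$ and batch $J+1$. Let
$U=U(f,\xi)$, where $\xi$ is independent of the experiment. The $L$ martingale
increments obtained by revealing one batch at a time are orthogonal, and $J$ is
uniform. Hence
\begin{equation}\label{eq:stable}
\E\big(\E[U\mid\F^+,\xi]-\E[U\mid\F,\xi]\big)^2\le\E U^2/L .
\end{equation}
By Jensen's inequality, this remains true if batch $J+1$ is replaced by a
randomized function of it.

\paragraph{Compactness.} On the laws on $\real$ or $\real^2$ with all moments
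finite, use the Polish topology of weak convergence together with convergence
of all moments. Cumulants are continuous in this topology, as are integrals of
continuous functions of polynomial growth. Any set
$\{\lambda:\int\|t\|^rd\lambda\le c_r\text{ for all }r\}$ is compact. By
Markov's inequality, random laws whose expected absolute moments of each order
are bounded form a tight family.

To prove uniform convergence in Theorems \ref{thm:normal} and \ref{thm:linear},
we consider an arbitrary sequence of instances with $q\to\infty$. Write
$\theta=z^T\gamma$. Since $\|\gamma\|\le2K$, the variable $\theta$ and its
conditional moments and cumulants are bounded in every $L^r$.

\subsection{Proof of Theorem \ref{thm:normal}}\label{app:normal}

Let $n=\lceil q^{1/2+\delta}\rceil$ and $\alpha=\delta/(2+4\delta)$, so that
$q^{1/4}\le n^{1/2-2\alpha}$. Fix $k\ge3$ with $\alpha k>1/2$. Condition on $\F$
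and take the posterior as the prior in Lemma \ref{lem:cumulant}. Form the $n-k$
weakened observations of that lemma from batch $J+1$. Let $\pi'$ be the
resulting posterior, and let $\kappa_k'(z)$ be the $k$th cumulant of
$z^T\gamma$ under $\pi'$. A cumulant is a polynomial in the moments. So
\eqref{eq:stable} with $U=\theta,\dots,\theta^k$ and the Cauchy--Schwarz
inequality give
\begin{equation}\label{eq:kstable}
\E|\kappa_k'-\kappa_k|\le CL^{-1/2}.
\end{equation}

Let $w(z)$ be the sign of $\kappa_k(z)$, and define
\[
h(x_1,\dots,x_k)=\int w(z)\prod_{i\le k}z^T\zeta(x_i)\,d\mu(z).
\]
Given $\F$, this function is nonrandom. With $S=\int\zeta\zeta^Td\nu$ we have
$\|S\|_F\le K^2\sqrt q$, so \eqref{eq:bilinear} yields
\[
\|h\|_{L^2(\nu^k)}^2=\iint w(z)w(z')(z^TSz')^k\,d\mu(z)\,d\mu(z')\le Cq^{k/2}.
\]
By \eqref{eq:linear} and the multilinearity of joint cumulants,
\[
\int w\kappa_k'\,d\mu=\int h\cdot\kappa_{\pi'}\big(f(x_1),\dots,f(x_k)\big)\,d\nu^k.
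\]
Lemma \ref{lem:cumulant} therefore gives
\[
|\E[w\kappa_k']|\le Cq^{k/4}n^{1/2-k/2+\alpha k}\le Cn^{1/2-\alpha k}\to0 .
\]
Together with \eqref{eq:kstable}, this shows that
$\E|\kappa_k|=\E[w\kappa_k]\to0$ for all sufficiently large $k$.

The conditional laws of $\theta$ are tight. Along any subsequence on which they
converge in distribution, the limit $\lambda$ almost surely has only finitely
many nonzero cumulants. Its exponential moment series is then the Taylor series
of $\exp P$ for a polynomial $P$. That series converges everywhere, so
$\lambda$ has characteristic function $\exp P(it)$. By the theorem of
\citet{marc}, this is possible only if $\deg P\le2$. Hence $\kappa_k\to0$ in
probability for every $k\ge3$. Boundedness in $L^2$ gives convergence in $L^1$.
\qed

\subsection{Proof of Theorem \ref{thm:linear}}\label{app:linear}

Since $b'$ is nondecreasing and $\tau$-Lipschitz, $0\le c_1\le\tau$ and
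$|c_0|\le|b'(0)|+2\tau|a|+\tau s$. Also $\int(a^2+s^2)d\mu\le16K^2$. We will use
\begin{equation}\label{eq:bessel}
\Big\|\int g(z)z\,d\mu(z)\Big\|\le2\|g\|_{L^2(\mu)},
\end{equation}
which follows from $\int zz^Td\mu\preceq4I$. These facts give the bounds on
$\bar u$ and $\bar A$. Put
\[
\psi(z,t)=b'(t)-c_0(z)-c_1(z)t,\qquad
\Delta=\int\psi(z,z^T\gamma)z\,d\mu(z).
\]
We must show that $\E\|\Delta\|^2\to0$. The idea is to reveal noisy values of
the remainder $\psi$. This extra information, used only in the proof, makes
$\theta$ and a proxy for $z^T\Delta$ jointly Gaussian, but is too little to
change the posterior law of $\theta$.

\paragraph{Step 1: an enlarged experiment.} Fix $\Lambda\ge1$ and let
\[
\gamma'=\int\clip_\Lambda\big(\psi(z,z^T\gamma)\big)z\,d\mu(z),\qquad
\theta'=z^T\gamma'.
\]
By \eqref{eq:bessel} and the bounded fourth moment of $\psi(z,\theta)$,
\begin{equation}\label{eq:trunc}
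\E\|\Delta-\gamma'\|^2\le C/\Lambda^2,
\end{equation}
with $C$ independent of $\Lambda$.

Condition on $\F$. Form a new experiment on the disjoint union of $\XX$ and
$\real^q$, with measure $(\nu+\mu)/2$. Its random function equals $f$ on $\XX$
and $\clip_\Lambda(\psi(z,z^T\gamma))/\Lambda$ on $\real^q$. It is determined by
$f$, so its law has finite support. For each fixed $t$, the vector
$\gamma+t\gamma'$ is $K'$-linear in this experiment, with $K'$ depending only on
$K,\Lambda,t$.

Run a $(\delta/2)$-round of the new experiment, and let $\F'$ be generated by
this round and $\F$. Apply Theorem \ref{thm:normal}, which is uniform in the
prior, for $t=0,1,\dots,k$. The $k$th cumulant of $\theta+t\theta'$ is a
polynomial in $t$ whose coefficients are multiples of the joint cumulants.
Therefore
\begin{equation}\label{eq:joint}
\text{every joint cumulant of $(\theta,\theta')$ of order $\ge3$, given
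$(\F',z)$, tends to $0$ in $L^1$.}
\end{equation}
Let $a'$ and $s'^2$ be the mean and variance of $\theta$ given $(\F',z)$.

\paragraph{Step 2: the mean does not change.} Let
$n=\lceil q^{1/2+\delta}\rceil$. The new round has at most
$n'=L\lceil q^{1/2+\delta/2}\rceil=o(n)$ observations. Their number and
locations are independent of $f$ given $\F$. Given these and $\F$, the function
$\E[f\mid\F']$ on $\XX$ belongs to a known list of at most $2^{n'}$ functions
with values in $[-1,1]$, one for each pattern of signs.

Let $\hat f$ be the member of this list with the least squared error on batch
$J+1$ of the original experiment. In this step, norms are in $L^2(\nu)$. By
Hoeffding's inequality and a union bound,
\[
\E\|f-\hat f\|^2\le\E\|f-\E[f\mid\F']\|^2+C\sqrt{n'/n}.
\]
The function $\hat f$ does not use the new signs. It depends only on $\F^+$ and
independent randomness, so its error is at least that of $\E[f\mid\F^+]$. By
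\eqref{eq:stable} with $U=f(\xi)$ and $\xi\sim\nu$,
\[
\E\|f-\hat f\|^2\ge\E\|f-\E[f\mid\F]\|^2-1/L .
\]
Since $\F\subset\F'$, the two displays and the Pythagorean identity give
$\E\|\E[f\mid\F']-\E[f\mid\F]\|^2\to0$. By \eqref{eq:linear}, $\E(a-a')^2\to0$.

\paragraph{Step 3: the variance does not change.} The fourth cumulant of
$\theta$ tends to zero under both conditionings. Thus
\[
\E(\theta-a)^4=3\E s^4+o(1),\qquad \E(\theta-a')^4=3\E s'^4+o(1).
\]
The left sides differ by $o(1)$, by Step 2 and the moment bounds. So
$\E s'^4=\E s^4+o(1)$. The identity $s^2=\E[s'^2+(a'-a)^2\mid\F,z]$ similarly
gives $\E s^2s'^2=\E s^4+o(1)$. Hence $\E(s^2-s'^2)^2\to0$.

\paragraph{Step 4: orthogonality.} Let $\lambda'$ be the law of
$(\theta,\theta')$ given $(\F',z)$. Then
\begin{equation}\label{eq:inner}
\E\,\Delta^T\gamma'=\E[\theta'\psi(z,\theta)]
=\E\int t'\{b'(t)-c_0-c_1t\}\,d\lambda'(t,t').
\end{equation}
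The tuple $(a,s,c_0,c_1,\lambda')$ is tight. Consider any limit in
distribution. By \eqref{eq:joint} and Steps 2 and 3, the limiting $\lambda'$ is
almost surely Gaussian, possibly degenerate, with first marginal $N(a,s^2)$. The
function $b'(t)-c_0-c_1t$ is orthogonal to $1$ and $t$ under $N(a,s^2)$, since
these two equations are preserved in the limit. Under a Gaussian law the
conditional mean of $t'$ is affine in $t$. So the integral in \eqref{eq:inner}
vanishes in the limit.

That integral is bounded in $L^2$, and hence $\E\,\Delta^T\gamma'\to0$. Finally
$\|\Delta\|\le C$, so \eqref{eq:trunc} gives
$\limsup\E\|\Delta\|^2\le C/\Lambda$. Let $\Lambda\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Discarding data, we may assume that $n\asymp q^{1/2+\delta}$ and
$N\asymp q^{1+\delta}$.

\paragraph{Step 1: Algorithm \ref{alg} succeeds for every prior.} Fix
$K,\eta,T$ and run the algorithm with $\delta/2$. It uses at most
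$(TL+2)\lceil q^{1/2+\delta/2}\rceil\le n$ observations when $q$ is large. By
induction and the bounds in Theorem \ref{thm:linear}, the affine maps
$\tilde\gamma_j,\tilde g_j$ have intercepts and matrices of norm at most $C$.
In particular $\tilde\gamma_j(m)$ is $C$-linear given the earlier rounds, and
Theorem \ref{thm:linear} applies to it. We have
\[
\|\tilde g_j(m)-g_j\|\le
\|\bar u_j+\bar A_j\tilde\gamma_j(m)-\nabla\Psi_\mu(\tilde\gamma_j(m))\|
+4\tau\|\tilde\gamma_j(m)-\gamma_j\|.
\]
By induction on $j$, it follows that $\E\|\tilde g_j(m)-g_j\|^2\to0$ for all
$j<T$. Given $f$ and all rounds, $\tilde g_j(\hat m)$ and $\tilde g_j(\hat m')$
are independent and unbiased for $\tilde g_j(m)$, with covariance at most
$Cq^{-1/2-\delta/2}I$. By \eqref{eq:quad}, the variance of their inner product
is $O(q^{-1/2}+q^{-\delta})$. Thus $\E|\hat V-V(m)|\to0$, uniformly over the
experiment, $\zeta$ and $\mu$.

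\paragraph{Step 2: removing the prior.} Let $\XX$ be finite, and fix
$\nu,\zeta,\mu$. The sample space is finite and $|V(m)|\le C$. Nonrandomized
estimators with values in $[-C,C]$ form a compact convex set. Clipping an
estimator and averaging out its randomization does not increase its mean
absolute error. The Bayes risk is convex and continuous in the estimator and
affine in the prior. The minimax theorem \citep{sion}, applied to finitely
supported priors, gives an estimator $\hat V^*$ with
\begin{equation}\label{eq:minimax}
\sup_{f:\XX\to[-1,1]}\E_f|\hat V^*-V(m)|\to0,
\end{equation}
uniformly in $\XX,\nu,\zeta,\mu$.

\paragraph{Step 3: the unknown design.} Set aside half of the unlabeled rows,
and replace $Z$ by $\hat\Sigma^{-1/2}Z$, where $\hat\Sigma$ is their second
moment matrix. Apply Lemma \ref{lem:ulln} to $(\E ZZ^T)^{-1/2}Z$. With
probability tending to one, the new features satisfy
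$I/2\preceq\E ZZ^T\preceq2I$, and their law $\mu_0$ lies in $\M$. Condition on
rows for which this holds. Then $\|Z^T\gamma\|_2\le B$ implies
$\|\gamma\|\le2B$. Call the remaining rows the pool, and write $N$ for their
number.

Take $\eta,T,B'$ from Lemma \ref{lem:gd} with $G=2|b'(0)|+2M_Y+1$. Choose
$\mu\in\M$ to minimize, to within $1/q$,
\[
\sup_{\|\gamma\|\le B'}\Big|\Psi_\mu(\gamma)-N^{-1}\sum_{i\le N}b(Z_i^T\gamma)\Big|.
\]
Since $\mu_0$ is a candidate, Lemma \ref{lem:ulln} shows that
$\sup_{\|\gamma\|\le B'}|\Psi_\mu-\Psi_{\mu_0}|\to0$ in probability.

\paragraph{Step 4: the responses.} Permute the pool at random. Let $\nu$ be
uniform on $\{1,\dots,N\}$, and for a constant $\Lambda$ put
\[
f(i)=\clip_\Lambda(Y_i)/\Lambda,\qquad \zeta(i)=\Lambda Z_i,\qquad
m=\int f\zeta\,d\nu .
\]
Here $f$ involves the unobserved responses too. With probability tending to
one, $\int\zeta\zeta^Td\nu\preceq4\Lambda^2I$. Moreover,
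\[
\E\|m-\E[\clip_\Lambda(Y)Z]\|^2\le2\Lambda^2q/N,\qquad
\|\E[(Y-\clip_\Lambda Y)Z]\|\le2M_Y^2/\Lambda .
\]
Fix $\Lambda$ large. Then, with probability tending to one,
$\LL(\gamma)=\Psi_\mu(\gamma)-m^T\gamma$ satisfies $\|\nabla\LL(0)\|\le G$ and is
within $\eps$ of $\E\,\ell(Z^T\gamma,Y)$ on $\|\gamma\|\le B'$. Lemma
\ref{lem:gd} gives
\[
R-2\eps\le V(m)\le R(B)+2\eps .
\]

Given the permuted pool and all of its responses, the positions of the labeled
rows are a uniform sample without replacement. From them we generate $n$
independent uniform positions. When $k$ distinct positions have been used, we
repeat a uniformly chosen one with probability $k/N$, and otherwise take the
next labeled row. At each position $i$ we draw a fresh sign with mean $f(i)$.
This is exactly the experiment of Step 2, and $\nu,\zeta,\mu$ are known.
Let $\hat R=\hat V^*$. By \eqref{eq:minimax}, \eqref{eq:goal} holds with $3\eps$
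in place of $\eps$, which suffices.

For measurability, take $\mu$ from a countable subfamily whose functions
$\Psi_\mu$ are uniformly dense on the ball, and round each $\zeta(i)$ to a
rational vector within distance $1/q$. Only countably many rules $\hat V^*$ are
then needed, and the bounds change by $o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For S1 we adapt the Gaussian comparison of \citet{bbby}. Normalize so that
$\E ZZ^T=I$. Under the null, $Y$ is a fair coin independent of $Z$, and
$R=\log2$. Under the alternative, draw $\gamma\sim N(0,I/q)$ and let
$Y=1\{\theta+e>0\}$, with $\theta=Z^T\gamma$ and independent $e\sim N(0,1)$.

With probability tending to one, $1/2\le\|\gamma\|\le2$. For such $\gamma$, the
Paley--Zygmund inequality gives
$\E[(Y-1/2)\theta]=\E[\theta\{\Phi(\theta)-1/2\}]\ge c$, where $c\in(0,1/2]$
depends only on $M_4$. Since $\ell(t,y)\le\log2-(y-1/2)t+t^2/8$, the predictor
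$c\theta$ shows that $R(1)\le\log2-c^2/2$. An estimator satisfying
\eqref{eq:goal} with $\eps=c^2/5$ would thus separate the two hypotheses.

Given the features, the vector $(Z_i^T\gamma+e_i)_{i\le n}$ is centered
Gaussian. Its correlation matrix $\Gamma$ has $|\Gamma_{ij}|\le|Z_i^TZ_j|/q$ for
$i\ne j$, so $\E\|\Gamma-I\|_F^2\le n^2/q\to0$. When $\|\Gamma-I\|_F\le1/2$, the
Kullback--Leibler divergence of $N(0,\Gamma)$ from $N(0,I)$ is
$-\frac12\log\det\Gamma\le\frac12\|\Gamma-I\|_F^2$. The responses under the two
hypotheses are distributed as the signs of these two Gaussian vectors. By
Pinsker's inequality, their total variation distance tends to zero.

For S2 we match moments, as in \citet{tkv}. Choose an integer $k$ with
$\delta(k+1)>1$. The binary entropy $H$ is not a polynomial. So there are two
laws on $[1/4,3/4]$ with the same first $k$ moments whose means of $H$ differ,
say by $4\eps$. Draw the success probabilities of the $q$ cells independently
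from one of these laws. The model is saturated, so $R=R(\log3)$ is the average
of $H$ over the cells, which converges to the corresponding mean. If no cell is
sampled more than $k$ times, the responses have the same law in both cases. The
opposite event has probability at most $n^{k+1}/q^k\to0$. \qed

\subsection{Proof of Theorem \ref{thm:fast}}\label{app:fast}

Normalize so that $\E ZZ^T=I$. Let $\mu$ be the law of $Z$ and $m=\E[YZ]$, and
take $\eta,T,B'$ from Lemma \ref{lem:gd}. It suffices to estimate $V(m)$ to any
fixed accuracy.

Since $M_r\le Mr$, there is $c>0$ with $\E e^{2c|Z^T\gamma|}\le4$ for
$\|\gamma\|\le B'+1$. Polynomials are dense in the continuous functions that are
$o(e^{c|t|})$, under the norm $\sup_t|g(t)|e^{-c|t|}$ \citep[see][]{lubinsky}.
So for any $\eps'>0$ there is a polynomial $P$, independent of $q$, with
\[
\|\E[P(Z^T\gamma)Z]-\nabla\Psi_\mu(\gamma)\|\le\eps'
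\qquad\text{for }\|\gamma\|\le B'+1.
\]
Run \eqref{eq:gd} with $P$ in place of $b'$, and call the results
$\gamma^P_j,g^P_j,V^P$. The exact gradient step is nonexpansive. Hence, for
small $\eps'$, $\|\gamma_j^P-\gamma_j\|\le\eta T\eps'\le1$ and
$|V^P-V(m)|\le C\eps'$, with $C$ independent of $P$. Fix $\eps'$ and $P$.

Use batches of size $n_0\ge\sqrt q$, and put $\omega=\sqrt q/n_0$. Call an
estimate of a bounded vector \emph{good} if it is unbiased and its covariance
has Frobenius norm at most $C\omega$. We use three facts.
\begin{enumerate}
\item A batch mean of $YZ$ is good for $m$, as its covariance is at most
$M_Y^2M_4^2I/n_0$.
\item Fixed linear combinations of good estimates are good, because
$\Cov(U+U')\preceq2\Cov(U)+2\Cov(U')$.
\item If $U_1,\dots,U_k$ are independent copies of a good estimate of $\gamma$,
then $W=\int z\prod_{l\le k}z^TU_l\,d\mu(z)$ is good for
$\E[(Z^T\gamma)^kZ]$.
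\end{enumerate}
For the third, unbiasedness follows from independence. With $S=\E U_1U_1^T$,
\[
\Cov(W)=\iint zz'^T\big\{(z^TSz')^k-(z^T\gamma\gamma^Tz')^k\big\}\,d\mu(z)\,d\mu(z').
\]
The entries of $zz'^T$ are orthonormal, so $\|\Cov(W)\|_F$ is at most the $L^2$
norm of the term in braces. By H\"older's inequality and \eqref{eq:bilinear},
this is at most $C\|S-\gamma\gamma^T\|_F\le C\omega$.

Applying these facts recursively gives two independent good estimates of each
$g_j^P$ from a bounded number of batches. By \eqref{eq:quad}, their inner
product has mean $\|g_j^P\|^2$ and variance at most $C\omega$. Take $\omega$ to
be a small constant and apply Chebyshev's inequality. The computation consists
of a bounded number of contractions with moment tensors of order at most
$\deg P+1$. \qed

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

For log-concave $X$ and a nonzero polynomial $\theta$ of degree at most $d$,
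\citet{cw} prove that
\[
\|\theta(X)\|_r\le C_{r,d}\|\theta(X)\|_2,\qquad
\Prob\big(|\theta(X)|\le t\|\theta(X)\|_2\big)\le C_dt^{1/d}.
\]
The first bound is Condition \ref{c:mom}. Suppose that $\|\theta\|_2>B$, and let
$\theta_B=B\theta/\|\theta\|_2$. The logistic loss equals
$\log(1+e^{-|\theta|})$, plus $|\theta|$ if the sign of $\theta$ misclassifies
$Y$. Therefore $\ell(\theta_B,Y)\le\ell(\theta,Y)+e^{-|\theta_B|}$. By the
second bound,
\[
\E e^{-|\theta_B|}=\int_0^\infty e^{-t}\,\Prob(|\theta_B|\le t)\,dt\le C_dB^{-1/d}.
\]
Thus $R(B)\le R+C_dB^{-1/d}$. Choose $B$ large and apply Theorem \ref{thm:main},
with $\delta/(2d)$ in place of $\delta$, to the models of orders $1$ and $d$.
\qed

\section{Technical lemmas}\label{app:lemmas}

Let $U_\rho$ be the uniform law on $[-\rho,\rho]$, with $\rho<1$. We
\emph{weaken} an observation $(x,y)$ by reporting only $(x,v)$, where $v$ has
density $1+vy$ with respect to $U_\rho$. The likelihood of a weakened
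observation is $1+vf(x)$.

\begin{lem}\label{lem:cumulant}
Fix $k\ge2$ and $\alpha>0$. Let $n$ be sufficiently large and $\rho=n^{-\alpha}$.
In any experiment, let $\pi'$ be the posterior after $n-k$ weakened
observations, and let $\kappa_{\pi'}$ denote a joint cumulant under $\pi'$. For
every nonrandom $h\in L^2(\nu^k)$,
\[
\Big|\E\int h\cdot\kappa_{\pi'}\big(f(x_1),\dots,f(x_k)\big)\,d\nu^k\Big|
\le C_{k,\alpha}\,n^{1/2-k/2+\alpha k}\,\|h\|_{L^2(\nu^k)}.
\]
\end{lem}
\begin{proof}
Assume that $\|h\|_{L^2(\nu^k)}=1$ and $\rho\le1/(8k)$. We prove the bound
conditionally on the true function $f^*$. Let $o_i=(x_i,v_i)$, $i\le n$, be
weakened observations, which are now independent. Let $\pi$ be the prior, let
$\pi'$ be based on $o_{k+1},\dots,o_n$, and put
\[
F=\log\int\prod_{i\le n}\{1+v_if(x_i)\}\,d\pi(f).
\]
Changing one observation changes $F$ by at most $1$. By the Efron--Stein
inequality, $\Var F\le n$.

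Choose an integer $D\ge k/(2\alpha)$ and a polynomial $\phi_0$ with
$\int\phi_0(t)t^j\,dU_1=1\{j=1\}$ for $0\le j\le D$. Put
$\phi(v)=\phi_0(v/\rho)/\rho$. Then
\begin{equation}\label{eq:phi}
\int\phi(v)v^jdU_\rho=1\{j=1\}\quad(j\le D),\qquad
\Big|\int\phi(v)v^jdU_\rho\Big|\le C\rho^{j-1}\quad(j\ge1).
\end{equation}
Define
\[
H(o_1,\dots,o_k)=h(x_1,\dots,x_k)\prod_{i\le k}\frac{\phi(v_i)}{1+v_if^*(x_i)}.
\]
We have $\|H\|_2\le C\rho^{-k}$. Since $\int\phi\,dU_\rho=0$, the function $H$
has mean zero in each argument when the others are fixed. Its evaluations on
the $\binom nk$ increasing $k$-tuples of observations are therefore centered and
orthogonal. As $F$ is symmetric, they all have the same covariance with $F$.
Bessel's inequality gives
\begin{equation}\label{eq:FH}
|\E[FH]|\le\|H\|_2\Big\{\Var F\Big/\binom nk\Big\}^{1/2}
\le Cn^{1/2-k/2+\alpha k}.
\end{equation}

On the other hand, $F$ is the sum of a function of $o_{k+1},\dots,o_n$ and
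\[
g(v_1,\dots,v_k)=\log\int\prod_{i\le k}\{1+v_if(x_i)\}\,d\pi'(f).
\]
The first part is independent of $H$. Hence
\[
\E[FH]=\E\int h\,\Big\{\int g\prod_{i\le k}\phi(v_i)\,dU_\rho^k\Big\}\,d\nu^k .
\]
For complex $|v_i|\le1/(4k)$, the product inside $g$ is within
$e^{1/4}-1<1/2$ of $1$. So $g$ is holomorphic and bounded by $1$ on this
polydisc. By Cauchy's estimate, its Taylor coefficient of multi-index $j$ is at
most $(4k)^{|j|}$ in modulus. The coefficient of $v_1\cdots v_k$ is
$\kappa_{\pi'}(f(x_1),\dots,f(x_k))$, because replacing $1+v_if(x_i)$ by
$e^{v_if(x_i)}$ does not affect the multilinear terms.

By \eqref{eq:phi}, any other multi-index contributes to the term in braces only
if all of its entries are positive and one exceeds $D$. These contributions sum
to at most $C\sum_j(4k)^{|j|}\rho^{|j|-k}\le C\rho^D\le Cn^{-k/2}$. The term in
braces thus differs from the joint cumulant by at most $Cn^{-k/2}$, and the
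lemma follows from \eqref{eq:FH}.
\end{proof}

\begin{lem}\label{lem:gd}
Given $\tau,G,B,\eps>0$, there are $\eta\le1/(4\tau)$, $T$ and $B'\ge2B$ with the
following property. If $\|\nabla\LL(0)\|\le G$, then the iterates in
\eqref{eq:gd} satisfy $\|\gamma_j\|\le B'$ for $j\le T$, and
\[
\min_{\|\gamma\|\le B'}\LL(\gamma)-\eps\le V(m)\le
\min_{\|\gamma\|\le2B}\LL(\gamma)+\eps .
\]
\end{lem}
\begin{proof}
Let $t=2B^2/\eps$, $B'=\max(2B,tG)$ and $\eta=t/T$. Take $T$ so large that
$4\tau\eta\le1$ and $2\tau\eta tG^2\le\eps$. For gradient descent on a smooth
convex function with such a step, $\|g_j\|$ is nonincreasing and
$\LL(\gamma_T)\le\LL(\gamma)+\|\gamma\|^2/(2t)$ for every $\gamma$. In
particular $\|\gamma_j\|\le tG$. Convexity and smoothness also give
\[
0\le\LL(\gamma_{j+1})-\LL(\gamma_j)+\eta\|g_j\|^2\le2\tau\eta^2G^2 .
\]
Summing and using $\LL(0)=b(0)$, we obtain $0\le\LL(\gamma_T)-V(m)\le\eps$.
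\end{proof}

\begin{lem}\label{lem:ulln}
Let $\mathbb P_N$ be the empirical measure of $N\asymp q^{1+\delta}$ independent
draws from a law in $\M$, and fix $B'$. Uniformly over that law,
\[
\|(\mathbb P_N-\E)ZZ^T\|\to0\quad\text{and}\quad
\sup_{\|\gamma\|\le B'}|(\mathbb P_N-\E)\,b(Z^T\gamma)|\to0
\]
in probability.
\end{lem}
\begin{proof}
For independent centered symmetric $q\times q$ matrices $S_i$,
\citet[Theorem I]{tropp} gives
\[
\E\Big\|\sum_iS_i\Big\|^2\le C\log(2q)\Big\|\sum_i\E S_i^2\Big\|
+C\log^2(2q)\,\E\max_i\|S_i\|^2 .
\]
Take $S_i=(Z_iZ_i^T-\E ZZ^T)/N$. The moment bounds give
$\|\sum\E S_i^2\|\le Cq/N$ and $\E\max\|S_i\|^2\le C_rq^2N^{4/r-2}$ for every
$r\ge4$. Choosing $r$ large proves the first claim.

For any fixed Lipschitz function $g$, symmetrization and contraction \citep{lt}
give
\[
\E\sup_{\|\gamma\|\le B'}|(\mathbb P_N-\E)\,g(Z^T\gamma)|\le C_g\sqrt{q/N}\to0 .
\]
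Let $\Lambda\ge1$, $b_\Lambda=b\circ\clip_\Lambda$ and
$e_\Lambda(t)=t^2-\clip_{\Lambda/2}(t)^2$. By the last display and the first
claim, uniform convergence holds for both $b_\Lambda$ and $e_\Lambda$. Moreover
$|b-b_\Lambda|\le Ce_\Lambda$ and $\E e_\Lambda(Z^T\gamma)\le C/\Lambda^2$ on the
ball, with $C$ independent of $\Lambda$. Letting $\Lambda\to\infty$ proves the
second claim.
\end{proof}

\end{document}
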